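# Learning While Optimizing in Separable Concave Problems: Convergence Without Stability and a Sharp Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SPAR algorithm of Powell, Ruszczyński and Topaloglu maximizes a separable, concave, piecewise linear expectation, observing noisy slopes only at the maximizer of its current approximation. Its convergence theorem assumes that an accumulation point of the run is stable. We replace this assumption by conditions that can be checked in advance. Suppose that the feasible set is a polytope, each variable has at most $M$ pieces, and the samples are independent with finite variance. With stepsizes $c/(k+k_0)$ and $c\ge M$, SPAR almost surely makes only finitely many suboptimal decisions. For $c<M$ it almost surely makes $o(k^{1-c/M})$ of them in $k$ iterations. For every $M\ge3$, both the threshold and the exponent are best possible. The upper bounds follow from one summability theorem, which covers general nonincreasing stochastic approximation stepsizes and has a version for compact convex feasible sets.

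## 1 Introduction

This paper concerns the resource allocation problem

$$F^*=\max_{x\in X}F(x),\qquad F(x)=\mathbb E\sum_{i=1}^n f_i(x_i,\omega). \tag{1}$$

The set $X\subseteq[0,M_1]\times\dots\times[0,M_n]$ is nonempty, closed and convex, and the $M_i$ are positive integers with maximum $M$. Each reward $f_i(\cdot,\omega)$ is concave, and linear between consecutive integers. The distribution of $\omega$ is unknown, and a decision $x$ reveals only sample slopes adjacent to $x$. For example, a newsvendor who divides a budget among several products may learn only whether the last unit of each product was sold, and whether one more would have been.

Powell, Ruszczyński & Topaloglu (2002) proposed the separable, projective approximation routine (SPAR) for this problem. It maximizes a concave approximation of $F$, smooths the observed slopes into the approximation, and restores concavity by projection. Their main result, Theorem 5.1, says that an accumulation point is optimal if it is *stable*, which means that it continues to maximize the limiting approximation after any small linear perturbation. Stability is a property of the outcome of the run. The theorem does not say that it will hold, and gives no bound on the number of poor decisions.

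Later convergence results address other settings. The leveling method of Topaloglu & Powell (2003) and the monotone method of Jiang & Powell (2015) sample every state infinitely often. The closest results without exploration are those of Nascimento & Powell (2009, 2013). They allow many stages, but the resource is scalar and the stepsizes are tied to the states visited. Zhou et al. (2020) prove convergence of a different algorithm, a hybrid of piecewise linear approximation and subgradient steps. Liang et al. (2026) bound the regret of pure exploitation when the exogenous input itself is observed, so that other decisions can be evaluated in hindsight. To our knowledge, it has remained open whether SPAR needs the stability assumption.

We show that the answer depends on the stepsizes $\alpha_k$. Let $A_k=\sum_{j<k}\alpha_j$. When $X$ is a polytope, our main theorem states that

$$\sum_{k=1}^\infty \alpha_k\,e^{A_k/M}\,\mathbf 1\{x^k\text{ is not optimal}\}<\infty\quad\text{a.s.} \tag{2}$$

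In place of stability we add two hypotheses to the usual ones. The stepsizes are nonincreasing, and the errors satisfy a moment comparison that always holds for independent samples with finite variance. There may be many optimal solutions, and ties may be broken arbitrarily.

For $\alpha_k=c/(k+k_0)$ the weight in (2) is of order $k^{c/M-1}$, so suboptimal decisions stop altogether if $c\ge M$. For every $M\ge3$ and $c<M$ we construct an integer allocation problem with one budget constraint on which they almost surely never stop. Thus stability cannot simply be deleted from the earlier theorem.

Section 2 states the algorithm and two lemmas. Section 3 proves that the approximations converge, and strengthens the earlier theorem under its own hypotheses. Section 4 proves (2), and Section 5 shows that it is sharp.

## 2 The Algorithm and Its Assumptions

We call the interval $[s-1,s]$ of activity $i$ the *piece* $(i,s)$. For an array of slopes $v=(v_{is})$, let $f_i^v$ be the continuous function that vanishes at $0$ and has slope $v_{is}$ on piece $(i,s)$. Put $F_v(x)=\sum_i f_i^v(x_i)$ and

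$$V=V_1\times\dots\times V_n,\qquad V_i=\{v_i: B\ge v_{i1}\ge\dots\ge v_{iM_i}\ge -B\}.$$

Up to a constant, which we ignore, $F=F_{\bar v}$. We assume that $B$ is large enough that $\bar v\in V$. The pieces adjacent to $x$ form the set

$$S(x)=\{(i,s):1\le s\le M_i,\ s-1\le x_i\le s\}.$$

**SPAR with optimizing steps**

**Step 0** Fix $v^1\in V$ and let $k=1$.

**Step 1** Let $x^k$ be any maximizer of $F_{v^k}$ over $X$, and let $S^k=S(x^k)$.

**Step 2** For each $(i,s)\in S^k$ observe $\eta^k_{is}=\bar v_{is}+\xi^k_{is}$.

**Step 3** With $\alpha_k\in(0,1]$, put $z^k_{is}=(1-\alpha_k)v^k_{is}+\alpha_k\eta^k_{is}$ for $(i,s)\in S^k$, and $z^k_{is}=v^k_{is}$ otherwise.

**Step 4** Let $v^{k+1}$ be the Euclidean projection of $z^k$ on $V$, and repeat from Step 1 with $k+1$.

For integer $x^k$ this is the method in Section 5 of Powell et al. (2002). They require all approximate problems to have integer solutions, which makes $X$ the convex hull of its integer points. Their setting is therefore included in our statements about polytopes.

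Let $\{\mathcal F_k\}$ be a filtration such that $v^k,x^k,\alpha_k$ are $\mathcal F_k$-measurable and $\xi^k$ is $\mathcal F_{k+1}$-measurable. We set $\xi^k_{is}=0$ for $(i,s)\notin S^k$. The hypotheses of the earlier theorem, apart from stability, are that for some $\sigma>0$

$$\mathbb E\{\xi^k_{is}\mid\mathcal F_k\}=0,\qquad \mathbb E\{(\xi^k_{is})^2\mid\mathcal F_k\}\le\sigma^2, \tag{3}$$

$$\sum_k\alpha_k=\infty\ \text{ a.s.},\qquad \sum_k\mathbb E\alpha_k^2<\infty. \tag{4}$$

In Section 4 we also assume that

$$\alpha_{k+1}\le\alpha_k, \tag{5}$$

and that there is $\kappa\in(0,1]$ such that, for all $i$, $k$ and all $\mathcal F_k$-measurable vectors $g$,

$$\mathbb E\{|\langle g,\xi_i^k\rangle|\mid\mathcal F_k\}\ge\kappa\,\big(\mathbb E\{\langle g,\xi_i^k\rangle^2\mid\mathcal F_k\}\big)^{1/2}. \tag{6}$$

This is the Marcinkiewicz–Zygmund condition of martingale theory (Gundy (1967)). It allows the noise to vanish.

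**Example 2.1** Suppose that $\eta^k_{is}=f_i(s,\omega^k)-f_i(s-1,\omega^k)$, where $\omega^k$ is a copy of $\omega$ independent of $\mathcal F_k$, and that these slopes have finite variance. Then (3) holds. The centered sample slopes span a finite-dimensional space of random variables, on which the $L^1$ and $L^2$ norms are equivalent. Hence (6) holds too. We refer to this case as *independent sampling*.

The only special property of the projection that we need follows from its optimality conditions, which appear in Section 6 of Powell et al. (2002).

**Lemma 2.2** *Let $y$ be the projection of $z$ on $V_i$, and put $y_0=B$, $y_{M_i+1}=-B$. Suppose that $g_0=g_{M_i+1}=0$, and that $g_s\le g_{s+1}$ for every $s\in\{0,\dots,M_i\}$ with $y_s=y_{s+1}$. Then $\sum_{s=1}^{M_i}g_s(y_s-z_s)\le0$.*

**Proof.** There are multipliers $\mu_s\ge0$ such that $y_s-z_s=\mu_s-\mu_{s-1}$ and $\mu_s(y_s-y_{s+1})=0$. The sum therefore equals $\sum_{s=0}^{M_i}\mu_s(g_s-g_{s+1})\le0$. $\square$

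We shall also use the inequality of Dubins & Savage (1965). If $Z_j$ are martingale differences with finite conditional variances $\sigma_j^2$, then for all $a,b>0$

$$\mathbb P\Big\{\sum_{j\le l}Z_j\ge a\sum_{j\le l}\sigma_j^2+b\ \text{ for some }l\Big\}\le\frac1{1+ab}. \tag{7}$$

**Lemma 2.3** *Let $Y_k$ be $\mathcal F_{k+1}$-measurable, with conditional mean zero and finite conditional variance $\theta_k^2$ given $\mathcal F_k$. Assume that $\mathbb E\{|Y_k|\mid\mathcal F_k\}\ge\kappa\theta_k$. Then, almost surely, if $Y_k>-1$ for all $k\ge k_1$, the products $\prod_{k=k_1}^l(1+Y_k)$ are bounded in $l$.*

**Proof.** The negative part $(Y_k)_-$ has conditional mean at least $\kappa\theta_k/2$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{Y_k\le-\kappa\theta_k/4\mid\mathcal F_k\}\ge\kappa^2/16. \tag{8}$$

The conditional Borel–Cantelli lemma then shows that, on the event in question, $\theta_k<4/\kappa$ for all large $k$.

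Let $\varphi(y)=y-\frac12\min(y_-^2,1)$. We have $|\varphi(y)|\le\frac32|y|$, and $\log(1+y)\le\varphi(y)$ for $y>-1$. Put $Z_k=\varphi(Y_k)\mathbf 1\{\theta_k<4/\kappa\}$. When $\theta_k<4/\kappa$, the conditional mean of $Z_k$ is at most $-\kappa^4\theta_k^2/512$ by (8), and its conditional variance is at most $9\theta_k^2/4$. Thus

$$\mathbb E\{Z_k\mid\mathcal F_k\}\le-a\operatorname{Var}\{Z_k\mid\mathcal F_k\}$$

for a constant $a>0$. Apply (7) to the centered $Z_k$ and let $b\to\infty$. The partial sums of $Z_k$ are bounded above a.s., which proves the lemma. $\square$

## 3 The Limiting Approximation

In this section we assume only (3)–(4). For $x,y\in X$ with $y_i\ne x_i$, let $s_i(x,y)$ be the piece entered when moving from $x_i$ toward $y_i$. It belongs to $S(x)$. If $x$ maximizes $F_v$, its directional derivative toward $y$ is nonpositive. Together with the concavity of $F$ this gives

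$$\sum_i v_{is_i}(y_i-x_i)\le0,\qquad F(y)-F(x)\le\sum_i(\bar v_{is_i}-v_{is_i})(y_i-x_i), \tag{9}$$

where $s_i=s_i(x,y)$ and terms with $y_i=x_i$ are omitted. In particular,

$$F^*-F(x^k)\le e_k\operatorname{diam}X,\qquad e_k^2=\sum_{(i,s)\in S^k}(v^k_{is}-\bar v_{is})^2. \tag{10}$$

**Theorem 3.1** *Assume (3)–(4). Then $v^k$ converges a.s. to a random limit $v^\infty$, and*

$$\mathbb E\sum_k\alpha_ke_k^2\le\|v^1-\bar v\|^2+2n\sigma^2\sum_k\mathbb E\alpha_k^2. \tag{11}$$

**Proof.** As in Powell et al. (2002), nonexpansiveness of the projection gives

$$\mathbb E\{\|v^{k+1}-\bar v\|^2\mid\mathcal F_k\}\le\|v^k-\bar v\|^2-\alpha_ke_k^2+2n\sigma^2\alpha_k^2,$$

and (11) follows by summation.

To prove convergence, fix a piece $(i,t)$. For $r\in\{t,t+1\}$ define

$$\Psi_r(v)=\sum_{s\ge r}(v_{is}-\bar v_{it})_+^2.$$

The gradient of $\Psi_r$ with respect to $v_i$ at $v^{k+1}$ satisfies the hypothesis of Lemma 2.2. By convexity, $\Psi_r(v^{k+1})\le\Psi_r(z^k)$. For $s\ge r$, the conditional mean of $z^k_{is}$ is a convex combination of $v^k_{is}$ and $\bar v_{is}\le\bar v_{it}$. Using $(a+b)_+^2\le a_+^2+2a_+b+b^2$, we obtain

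$$\mathbb E\{\Psi_r(v^{k+1})\mid\mathcal F_k\}\le\Psi_r(v^k)+2\sigma^2\alpha_k^2.$$

By (4) and the supermartingale convergence theorem, $\Psi_t(v^k)$ and $\Psi_{t+1}(v^k)$ converge a.s. So does their difference $(v^k_{it}-\bar v_{it})_+^2$. Reversing the order and the signs of the slopes gives the same conclusion for the negative part. $\square$

Fix a sample path on which $v^k\to v^\infty$, $\sum\alpha_k=\infty$ and $\sum\alpha_ke_k^2<\infty$. Call a piece *exact* if $v^\infty_{is}=\bar v_{is}$, and call iteration $k$ exact if all pieces in $S^k$ are exact. Along the other iterations $e_k$ is eventually bounded away from zero, so

$$\sum_{k\text{ not exact}}\alpha_k<\infty. \tag{12}$$

In particular, there are infinitely many exact iterations.

Let $X^\infty$ be the set of maximizers of $F_{v^\infty}$ over $X$. Let $I$ be the set of activities $i$ for which $x_i$ is not constant on $X^\infty$. If a sum of concave functions is constant on a convex set, each of them is affine there. Hence, for $i\in I$, the function $f_i^{v^\infty}$ has a single slope $\lambda_i$ on the interval $\{x_i:x\in X^\infty\}$. Call a piece $(i,s)$ *critical* if $i\in I$ and $v^\infty_{is}=\lambda_i$. The next lemma shows that only errors on critical pieces matter.

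**Lemma 3.2** *Let $\mathcal K$ be the set of iterations $k$ at which every critical piece in $S^k$ is exact.*

*(a) For each $i\in I$ and all large $k$, the set $S^k$ contains a critical piece of activity $i$.*

*(b) $F(x^k)\to F^*$ along $\mathcal K$. If $X$ is a polytope, $x^k$ is optimal for all large $k\in\mathcal K$.*

**Proof.** Suppose that $y^k$ maximizes $F_{v^k}$, that $y^k\to x$ along a subsequence, and that $y\in X^\infty$. By continuity, $x\in X^\infty$. We claim that the pieces $(i,s_i(y^k,y))$ with $y_i\ne x_i$ are critical for all large $k$ in the subsequence.

We may split the subsequence into finitely many parts and assume that these pieces $(i,s_i)$ do not depend on $k$. The first inequality in (9) gives, in the limit,

$$\sum_{i:\,y_i\ne x_i}v^\infty_{is_i}(y_i-x_i)\le0.$$

Since $x_i\in[s_i-1,s_i]$, concavity gives for each term

$$v^\infty_{is_i}(y_i-x_i)\ge f_i^{v^\infty}(y_i)-f_i^{v^\infty}(x_i)=\lambda_i(y_i-x_i).$$

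The right hand sides add up to zero. Equality must therefore hold in every term, which proves the claim.

If (a) fails for some $i$, take an accumulation point $x$ of the offending iterates and a point $y\in X^\infty$ with $y_i\neq x_i$. The claim gives a contradiction.

For (b), let $y$ be an accumulation point of $x^k$ along the exact iterations. Then $y\in X^\infty$, and $F(y)=F^*$ by (10). Suppose that $x^k\to x$ along a subsequence of $\mathcal K$, and apply the second inequality in (9) to $x^k$ and $y$. The terms with $y_i=x_i$ tend to zero. The remaining terms eventually involve critical pieces of $S^k$, which are exact, so they tend to zero as well. Thus $F(x)=F^*$.

Now let $X$ be a polytope. Partition it into finitely many cells, by intersecting the relative interiors of its faces with products of integer singletons and open intervals $(s-1,s)$. Each cell is convex and relatively open. On it, $S(\cdot)$ is constant and every $F_v$ is affine. Hence, if one point of a cell maximizes $F_v$, all its points do. If infinitely many iterates with $k\in\mathcal K$ were suboptimal, infinitely many would lie in one cell. Fix one of them, $x$. The preceding paragraph applies with the constant sequence $x$ in place of these iterates and gives $F(x)=F^*$, a contradiction. $\square$

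**Corollary 3.3** *Assume (3)–(4), and let $X$ be a polytope. Almost surely, if $X^\infty$ consists of one point, then that point is optimal and $x^k$ equals it for all large $k$. This is the case whenever some accumulation point is stable. It is the case almost surely if (1) has a unique solution.*

**Proof.** If $X^\infty$ is one point, there are no critical pieces, so $x^k$ is eventually optimal. Every cell visited infinitely often lies in $X^\infty$, so $x^k$ eventually equals that point. A stable point maximizes $F_{v^\infty}$ plus any small linear function, and is therefore the only maximizer of $F_{v^\infty}$.

If (1) has the unique solution $x^*$, then $x^k=x^*$ at all large exact iterations, by Lemma 3.2(b). All pieces in $S(x^*)$ are then exact, so $F_{v^\infty}-F$ is constant near $x^*$. By concavity, $X^\infty=\{x^*\}$. $\square$

This corollary contains Theorem 5.1 of Powell et al. (2002).

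## 4 Convergence Without Stability

Relation (12) does not limit the inexact iterations to finitely many. It would do so if $\alpha_k$ were the reciprocal of the number of occurrences of the set $S^k$ so far, in the spirit of the state-dependent stepsizes of Nascimento & Powell (2009). With a single decreasing sequence, however, a wrong slope can be observed infinitely often and never be corrected.

We control such observations by comparing two bounds. Suppose that some estimates converge to $\lambda$ although their true slopes are smaller. Whenever they are observed, their total distance above $\lambda$ must be at least of order $\alpha_k$, or the correction could leave them below $\lambda$ for good. A similar overshoot underlies the finite termination of perceptron methods (see Bauschke & Tung (2026)). On the other hand, the projection ties these estimates to neighbors whose true slope is $\lambda$, and this pulls them toward $\lambda$ at the rate $e^{-A_k/M}$.

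**Lemma 4.1** *Assume (3)–(6). Fix an activity $i$ and a number $\lambda\in\{\bar v_{i1},\dots,\bar v_{iM_i}\}$. Almost surely, the relation*

$$\sum_k\alpha_k\mathbf 1\{S^k\text{ contains no piece }(i,s)\text{ with }v^\infty_{is}=\bar v_{is}=\lambda\}<\infty \tag{13}$$

*implies*

$$\sum_k\alpha_ke^{A_k/M}\,\mathbf 1\{S^k\text{ contains a piece }(i,s)\text{ with }v^\infty_{is}=\lambda\ne\bar v_{is}\}<\infty.$$

**Proof.** We omit the index $i$ from slopes and errors. By reversing the order and the signs of the slopes, it suffices to treat pieces with $\bar v_s<\lambda$. Let $p$ be the first index with $\bar v_p=\lambda$, let $q$ be the first with $\bar v_q<\lambda$, and put $\Delta=\lambda-\bar v_q$. If there is no such $q$, there is nothing to prove. Otherwise $M\ge2$ and $\lambda>-B$.

Fix $m\ge q$ and let $J=\{q,\dots,m\}$. Let $\chi_k$ indicate that a piece in $J$ is observed at iteration $k$, and let $\iota_k$ indicate that a piece in $\{p,\dots,q-1\}$ is observed. Let $E$ be the event that (13) holds, that $m$ is the last index with $v_m^\infty=\lambda$, and that $\chi_k=1$ infinitely often. Since there are finitely many choices of $m$, it suffices to prove

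$$\sum_k\chi_k\alpha_ke^{A_k/M}<\infty\quad\text{a.s. on }E. \tag{14}$$

On $E$ we have $\sum\alpha_k(1-\iota_k)<\infty$, and some piece before $q$ has limit $\lambda$. By monotonicity, $v^\infty_s=\lambda$ for all $s\in J$. Consequently, for all large $k$,

$$v^{k+1}_m>v^{k+1}_{m+1},\qquad \bar v_s-v^k_s\le-\Delta/2\quad(s\in J), \tag{15}$$

with the convention $v_{M_i+1}=-B$. Put $H_k=\sum_{s\in J}(v^k_s-\lambda)$ and $\zeta_k=\sum_{s\in J}\xi^k_s$. On $E$ we have $H_k\to0$. Lemma 2.2, with $g$ the indicator of $J$, gives for large $k$

$$H_{k+1}\le H_k+\alpha_k(\zeta_k-\chi_k\Delta/2). \tag{16}$$

The rest of the argument has three stages.

*Stage 1:* We show that, a.s. on $E$,

$$H_k\ge\alpha_k\Delta/8\quad\text{for all large }k\text{ with }\chi_k=1. \tag{17}$$

Consider the events

$$C_k=\Big\{\sum_{j=k}^l\alpha_j(\zeta_j-\chi_j\Delta/4)<\alpha_k\Delta/8\ \text{ for all }l\ge k\Big\},\qquad D_k=\{\chi_k=1,\ H_k<\alpha_k\Delta/8\}.$$

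By (3) and (5), the conditional variance of $\alpha_j\zeta_j$ is at most $4\sigma^2\alpha_k\alpha_j\chi_j$ for $j\ge k$. Apply (7) conditionally on $\mathcal F_k$, with $a=\Delta/(16\sigma^2\alpha_k)$ and $b=\alpha_k\Delta/8$. The product $ab$ is a positive constant, so $\mathbb P\{C_k\mid\mathcal F_k\}\ge\pi$ for some constant $\pi>0$.

For $k\ge N$, the conditional probability of $\bigcup_{j\ge N}(C_j\cap D_j)$ given $\mathcal F_k$ is thus at least $\pi$ on $D_k$. By Lévy's zero-one law, it converges to the indicator of this union. Hence, if $D_k$ occurs infinitely often, then a.s. so does $C_k\cap D_k$.

On $E\cap C_k\cap D_k$ with $k$ large, summing (16) gives $H_l\le H_k-\alpha_k\Delta/8<0$ for all $l>k$. This contradicts $H_l\to0$ and proves (17).

By (16), $H_k$ does not increase when $\chi_k=0$ and $k$ is large. Since $\chi_k=1$ infinitely often, (17) implies that $H_k>0$ for all large $k$.

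*Stage 2:* We bound $H_k$ from above by a geometric mean. Let $L=m-p+1\le M$ and define

$$h^k_s=\begin{cases}v^k_s-\lambda,& p\le s<q,\\ H_k/|J|,& s\in J,\end{cases}\qquad G_k=\Big(\prod_{s=p}^m h_s^k\Big)^{1/L}.$$

For large $k$, the numbers $h_s^k$ are positive and nonincreasing in $s$. In particular, $H_k\le MG_k$.

Let $g^k_s=1/h^k_s$ for $p\le s\le m$, and $g_s^k=0$ otherwise. These weights decrease only between $m$ and $m+1$, so Lemma 2.2 applies by (15). As they are constant on $J$, we get

$$\begin{aligned}
\sum_{s=p}^m\frac{h^{k+1}_s}{h^k_s}&=\sum_sg^k_s(v^{k+1}_s-\lambda)\le\sum_sg^k_s(z^k_s-\lambda)\\
&\le L-\alpha_k\iota_k-\frac{\chi_k\alpha_k\Delta}{2H_k}+\alpha_k\langle g^k,\xi^k\rangle.
\end{aligned} \tag{18}$$

In the last step, each observed piece with $p\le s<q$ contributes the drift $\alpha_kg^k_s(\lambda-v^k_s)=-\alpha_k$. Each observed piece in $J$ contributes at most $-\alpha_k\Delta/(2H_k)$.

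Put

$$\gamma_k=\frac{\chi_k\alpha_k\Delta}{16MH_k},\qquad \beta_k=\frac{\alpha_k\iota_k}{M}+\gamma_k,\qquad Y_k=\frac{\alpha_k\langle g^k,\xi^k\rangle}{L(1-\beta_k)}.$$

We use this definition of $Y_k$ on the $\mathcal F_k$-measurable event $\{H_k>0,\ \gamma_k\le1/4\}$, where $\beta_k\le3/4$, and set $Y_k=0$ elsewhere. By (17), this event occurs for all large $k$ on $E$. The inequality of arithmetic and geometric means turns (18) into

$$0<G_{k+1}/G_k\le(1-\beta_k)(1+Y_k).$$

Thus $Y_k>-1$ for large $k$, and Lemma 2.3 applies by (3) and (6). Using $1-\beta_k\le e^{-\beta_k}$ and $\sum\alpha_k(1-\iota_k)<\infty$, we find finite random constants $k_1$ and $C$ such that

$$H_k\le Ce^{-A_k/M}e^{-\Gamma_k},\qquad \Gamma_k=\sum_{j=k_1}^{k-1}\gamma_j,\qquad k\ge k_1. \tag{19}$$

*Stage 3:* By the definition of $\gamma_k$ and (19),

$$\chi_k\alpha_ke^{A_k/M}\le\frac{16MC}{\Delta}\,\gamma_ke^{-\Gamma_k}\le\frac{32MC}{\Delta}\big(e^{-\Gamma_k}-e^{-\Gamma_{k+1}}\big),$$

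because $\gamma\le2(1-e^{-\gamma})$ on $[0,1]$. The right hand side telescopes, and (14) follows. $\square$

We can now prove the main result.

**Theorem 4.2** *Assume (3)–(6). Then, almost surely, for every $\epsilon>0$*

$$\sum_{k=1}^\infty\alpha_ke^{A_k/M}\,\mathbf 1\{F(x^k)<F^*-\epsilon\}<\infty.$$

*If $X$ is a polytope, this also holds with $\epsilon=0$. In particular, suppose that*

$$\liminf_{k\to\infty}\alpha_ke^{A_k/M}>0\quad\text{a.s.} \tag{20}$$

*Then a.s. every accumulation point of $\{x^k\}$ solves (1), and for a polytope $x^k$ solves (1) for all large $k$.*

**Proof.** Lemma 4.1 holds simultaneously for the finitely many pairs $(i,\lambda)$. Let $i\in I$. By Lemma 3.2(a), every sufficiently late exact iteration observes a piece with $v^\infty_{is}=\bar v_{is}=\lambda_i$. Hence $\lambda_i$ is one of the true slopes, and (12) gives (13) for $\lambda=\lambda_i$. Summing the conclusion of Lemma 4.1 over $i\in I$, we obtain

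$$\sum_{k\notin\mathcal K}\alpha_ke^{A_k/M}<\infty.$$

Lemma 3.2(b) takes care of the iterations in $\mathcal K$. $\square$

Condition (20) holds, for example, if $\alpha_k=k^{-a}$ with $1/2<a<1$, whatever the value of $M$. For harmonic stepsizes the constant matters. Let $R_k$ be the number of suboptimal points among $x^1,\dots,x^k$.

**Corollary 4.3** *Assume (3) and (6). Let $X$ be a polytope and $\alpha_k=c/(k+k_0)\in(0,1]$. If $c\ge M$, then $R_k$ is bounded a.s. If $c<M$, then $R_k=o(k^{1-c/M})$ a.s.*

**Proof.** We have $A_k=c\log k+O(1)$, so the weights in Theorem 4.2 lie between positive multiples of $k^{c/M-1}$. This gives the first assertion, and Kronecker's lemma gives the second. $\square$

## 5 Sharpness of the Stepsize Condition

We now show that neither part of Corollary 4.3 can be improved in its dependence on $c$ and $M$, even for integer allocation under one budget constraint.

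**Theorem 5.1** *Let $M\ge3$, let $\alpha_k=c/(k+k_0)\in(0,1]$ with $0<c<M$, and let $c/M<\nu<1$. There are a problem (1) and an initial array $v^1$ with the following properties. Every activity has $M$ pieces, $X$ is defined by one budget equation and integer bounds, and sampling is independent with bounded slopes. If Step 1 always returns an integer maximizer, with ties broken arbitrarily, then*

$$\liminf_{k\to\infty}R_k/k^{1-\nu}>0\quad\text{a.s.}$$

*In particular, $\{x^k\}$ a.s. has a suboptimal accumulation point.*

**Proof.** Choose an odd $n\ge3$ with $c(1+2/n)/M\le\nu$. We use activities $0,1,\dots,n$, the bound $B=2$, and

$$X=\{x\ge0:\ x_0+x_1+\dots+x_n=2,\ \ x_j\le1\text{ for }j\ge1\}.$$

Let $f_j=0$ for $j\ge1$ and $f_0(x_0,\omega)=-\omega(x_0-1)_+$, with $\omega$ uniform on $[1,2]$. An integer point is suboptimal exactly when $x_0=2$. Initially all slopes of activities $j\ge1$ equal $1$, and all slopes of activity $0$ equal a small number $u^1>0$, chosen below.

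The estimates for activities $j\geq1$ will decay slightly faster than those for activity $0$, which therefore keeps becoming attractive. We show that it then receives both units with probability bounded away from zero. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over the history of the run and over $u^1$. The proof has five stages.

*Stage 1: The recursion.* Put $\delta_k=\alpha_k/M$. Each update of an activity $j\ge1$ is averaged over all its pieces by the projection. Its slopes therefore keep a common value $w_j^k$, with

$$w_j^{k+1}=\big(1-(1+x_j^k)\delta_k\big)w_j^k.$$

Activity $0$ has slope $u^k$ on its first piece and a common slope $\tilde u^k\le u^k$ on the others. Call an iteration *idle* if $x_0^k=0$. At an idle iteration with $(1-\alpha_k)u^k\ge\tilde u^k>0$, the first slope is multiplied by $1-\alpha_k$ and the others do not change. If instead $(1-\alpha_k)u^k<\tilde u^k$, the slopes are *pooled*:

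$$u^{k+1}=\tilde u^{k+1}=\frac{(1-\alpha_k)u^k+(M-1)\tilde u^k}{M}.$$

If $x_0^k\in\{1,2\}$ and $0<\tilde u^k\le1/M$, the projection averages pieces $2,\dots,M$ only, and

$$\tilde u^{k+1}=\tilde u^k-\frac{x_0^k\,\alpha_k(\tilde u^k+\omega^k)}{M-1},\qquad u^{k+1}=\begin{cases}(1-\alpha_k)u^k,&x_0^k=1,\\u^k,&x_0^k=2.\end{cases} \tag{21}$$

Stage 2 will show that $\tilde u^k$ stays positive, and that it is small whenever (21) is used.

Let $\theta^k$ be the second largest of the $w_j^k$, so that $1-2\delta_k\le\theta^{k+1}/\theta^k\le1-\delta_k$. Step 1 selects the two largest of $u^k,\tilde u^k,w_1^k,\dots,w_n^k$. The iteration is thus idle if $u^k<\theta^k$, and is not idle if $u^k>\theta^k$.

Define

$$\rho_k=\prod_{l<k}(1-\delta_l),\qquad L_j^k=\log\frac{w_j^k}{\rho_k},\qquad d_k=\log\frac{1-\delta_k}{1-2\delta_k}.$$

The sequence $d_k$ decreases, $d_k=c/(Mk)+O(k^{-2})$, and $d_k-d_{k+1}=O(k^{-2})$. Iteration $k$ subtracts $d_k$ from the $2-x_0^k$ highest *levels* $L_j^k$. Let $T_k$ and $Q_k$ be the highest and second highest levels, and let $r_k$ be the difference between the highest and the lowest.

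A difference $L_j-L_{j'}$ increases only when $j'$ is selected and $j$ is not, and afterwards it is at most $d_k$. Hence

$$r_{k+1}\le\max(r_k,d_k), \tag{22}$$

and $r_k\le d_1$. The average level is at least $-(2/n)\sum_{l<k}d_l$. For a constant $C>0$ we therefore have

$$Ck^{-\nu}\le\theta^k\le\rho_k\to0,\qquad \alpha_k/\theta^k=O(k^{\nu-1})\to0. \tag{23}$$

Each idle iteration lowers a highest level. So, if iterations $k,\dots,k+n-1$ are idle,

$$T_{k+n}\le T_k-d_{k+n}. \tag{24}$$

By (23), a sufficiently small $u^1$ makes any prescribed number of initial iterations idle. We choose it so that all the large-$k$ estimates below apply from the first nonidle iteration on.

*Stage 2: Nonidle iterations come in short bursts.* A *burst* is a maximal run of nonidle iterations. An idle iteration without pooling multiplies $u$ by $1-\alpha_k<1-2\delta_k$, so the next iteration is idle too. A burst starting at $k$ must therefore follow a pooling step, and

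$$\theta^k\le u^k=\tilde u^k\le(1-\delta_{k-1})\theta^{k-1}\le(1+\delta_k+o(\delta_k))\,\theta^k.$$

After iteration $k$ we have $u/\theta\le1+3\delta_k+o(\delta_k)$, and $\tilde u$ has fallen by at least $\alpha_k/(M-1)$. In any bounded number of iterations, $u$ and $\theta$ change by only $O(\alpha_k\theta^k)=o(\alpha_k)$. Hence $x_0\le1$ in the next five iterations. Each of them with $x_0=1$ multiplies $u/\theta$ by at most $1-\delta_k+o(\delta_k)$, because $M\ge3$. The burst thus lasts at most five iterations.

At the first idle iteration $h$ after the burst,

$$\tilde u^h=\theta^h-O(\alpha_h)>0,\qquad u^h-\tilde u^h\ge\frac{\alpha_h}{M-1}-o(\alpha_h). \tag{25}$$

It follows that at least $W=2n+6$ idle iterations pass before the next pooling step. Consequently, any $W$ consecutive iterations contain $n+1$ consecutive idle ones.

*Stage 3: The levels stay close together.* We show that, for every sequence of decisions with the property just established,

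$$r_k\le d_k+O(k^{-2}). \tag{26}$$

Suppose first that iterations $k,\dots,l$ are idle, where $l=k+n$. We claim that

$$r_{l+1}\le\max(d_k,\ r_k-d_l). \tag{27}$$

Let $r_{l+1}=L_j^{l+1}-L_{j'}^{l+1}>d_k$. By the observation preceding (22), the difference $L_j-L_{j'}$ did not increase during these iterations. In particular $r_k>d_k$, so all later spreads are at most $r_k$. If $j$ was ever selected without $j'$, (27) follows. Otherwise they were always selected together. If neither was selected before iteration $l$, (27) follows from (24).

In the remaining case, both were selected at some iteration before $l$. At that time $j$ led all other levels by more than $d_k$, so it remained highest and was selected again, together with $j'$. Thus both were selected at $l-1$ and at $l$. Any third level was unchanged at iteration $l-1$ and was at most $L_{j'}^l$. Hence $r_k\ge r_{l-1}\ge r_{l+1}+d_{l-1}$, which proves (27).

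From (22) and (27) we get

$$r_{k+W}\le\max(d_k,\ r_k-d_{k+W})\quad\text{for all }k.$$

Consider a residue class modulo $W$, beyond the point from which $d_k-d_{k+2W}\le d_{k+W}$. Since $r_k\le d_1$ and the sum of $d_k$ over the class diverges, $r_{k+W}\le d_k$ must occur by some deterministic index. It then persists by induction. This proves (26).

*Stage 4: The two highest levels often pass a given value together.* Fix the first idle iteration $h$ after a burst. Consider the *idle continuation* of the run, in which all iterations from $h$ on are forced to be idle. Estimate (26) applies to it as well. For this continuation put

$$\mathcal G=\bigcup_{l\ge h}(T_{l+1},Q_l),$$

where an interval is empty if $T_{l+1}\ge Q_l$. These intervals are disjoint, since $T_{l+1}\ge Q_{l+1}$. We claim that for $k\ge h$

$$\sum_{l=k}^{k+n-1}(Q_l-T_{l+1})_+\ge d_k/2. \tag{28}$$

Suppose first that $r_k\le d_k$ and that all $n$ decrements equal $d_k$. Sort the levels as $t_1\ge\dots\ge t_n$, and extend the sequence by $t_{s+n}=t_s-d_k$. The extended sequence is nonincreasing, and after $l$ iterations the levels are $t_{2l+1},\dots,t_{2l+n}$. The sum in (28) is then $\sum_{l=1}^n(t_{2l}-t_{2l+1})$. The gaps $t_s-t_{s+1}$ have period $n$, and $n$ is odd, so this sum equals $d_k$.

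By (26), the actual levels and decrements differ by $O(k^{-2})$ from such a configuration. Sorting is nonexpansive in the maximum norm, so the actual sum is $d_k+O(k^{-2})$. This proves (28).

The intervals $[Q_{k+n},Q_k]$, $k=h,h+n,\dots$, cover $(-\infty,Q_h]$ and have lengths at most $nd_k\le nd_h$. By (28), the set $\mathcal G$ occupies at least the fraction $1/(2n)$ of each.

*Stage 5: The start of the next burst.* By (21), $u^h$ and $w^h$ are $\mathcal F_{h-1}$-measurable. Provided that ties $u=\theta$ do not occur, which we verify below, the last iteration $h-1$ of a burst is therefore a stopping time. Given $\mathcal F_{h-1}$, the variable $\tilde u^h$ is uniform on an interval of length at least $\alpha_{h-1}/(M-1)$. By (23) and (25), $\tilde u^h=(1+o(1))\theta^h$ throughout that interval.

Let $\tau$ be the first pooling step of the idle continuation, and let $P=\prod_{l=h}^{\tau}(1-\alpha_l)$. For all $l>\tau$ we have $u^l=\tilde u^l=e^U\rho_l$, where

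$$U=\log\frac{Pu^h+(M-1)\tilde u^h}{M\rho_{\tau+1}},\qquad 0\le Pu^h\le\tilde u^h.$$

The idle update is continuous, so $U$ is a continuous, piecewise smooth function of $\tilde u^h$. Its derivative lies between $2/(3\tilde u^h)$ and $1/\tilde u^h$. Conditionally, $U$ thus has a density that varies by a factor of at most two on an interval. The length of this interval is at least a constant times $\alpha_h/\theta^h$, so its ratio to $d_h$ tends to infinity.

Idle iterations do not increase $u/\rho$ and do not decrease $\tilde u/\rho$. By (23) and (25),

$$Q_h-O(h^{\nu-1})\le U\le Q_h. \tag{29}$$

Stage 4 now gives

$$\mathbb P\{U\in\mathcal G\mid\mathcal F_{h-1}\}\ge\frac1{5n}. \tag{30}$$

The actual run agrees with the idle continuation until the next burst. By (24), (26) and (29), the highest level falls below $U$ within $O(h^\nu)$ idle iterations. Since $\log(u/\rho)\geq U$ throughout, the next burst starts within that time, say at iteration $k$. By Stage 2, $u^k=\tilde u^k=e^U\rho_k$ and $U\ge Q_k$. If $U\in(T_{l+1},Q_l)$ for some $l$, then $k>l$ and $T_k<U$. Both slopes of activity $0$ then exceed every $w_j^k$, and $x_0^k=2$.

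It remains to exclude ties. All $w_j^k$ lie in a fixed countable set. During the first burst and immediately after it, $u$ equals $u^1$ times a number from another fixed countable set. Choosing $u^1$ outside a countable set excludes ties there. For each later burst the same holds with $e^U$ in place of $u^1$. By induction $U$ has a density, so ties have probability zero.

The starting times $k_1<k_2<\dots$ of the bursts satisfy $k_{j+1}\le k_j+O(k_j^\nu)$, so the increments of $k_j^{1-\nu}$ are bounded. For large $k$, at least a positive multiple of $k^{1-\nu}$ bursts therefore begin by iteration $k$. By (30) and the strong law for bounded martingale differences, the proportion of bursts that begin with $x_0=2$ has lower limit at least $1/(5n)$ a.s. $\square$

In this example some pieces lie outside the feasible range, but that is inessential. Replace $X$ by the network polytope $\{(x,y):y\ge0,\ x-y\in X,\ x_i\le M\}$, and give each $y_i$ the deterministic slope $-2$, initialized correctly. Every piece can then be reached, while SPAR always chooses $y=0$ and produces the same run.

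Combining Corollary 4.3 with Theorem 5.1 gives the exact threshold.

**Corollary 5.2** *Let $M\ge3$ and $\alpha_k=c/(k+k_0)\in(0,1]$. Consider problems (1) on polytopes, with at most $M$ pieces per activity and independent sampling. SPAR a.s. makes finitely many suboptimal decisions on all these problems, from all initial approximations, if and only if $c\ge M$. For $c<M$, the exponent $1-c/M$ in Corollary 4.3 cannot be reduced.*

The experiments in Section 7 of Powell et al. (2002) use $\alpha_k=20/(40+k)$ with up to 40 pieces per activity. By Corollary 3.3, this rule identifies the solution on any polytope where the solution is unique. By Corollary 5.2, it eventually makes only optimal decisions on all problems with $M$ pieces precisely when $M\le20$.
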